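# When Does Sampling Make Security Against Singling Out Compose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Nissim proposed security against predicate singling out (PSO security) as a necessary condition for anonymization under the GDPR. They showed that two PSO-secure mechanisms can be jointly insecure when run on the same data. We ask what happens when each mechanism is run on its own random sample.

We find the exact threshold. Suppose that $r\ge2$ mechanisms are chosen adaptively, and each receives an independent secret sample of $n=N^{\Omega(1)}$ rows from a dataset of $N$ rows. PSO security is preserved for all choices of PSO-secure mechanisms if and only if
$$rn^3=O(N^2\log N)\qquad\text{and}\qquad rn\le N^{1-\Omega(1)}.$$
In particular, two releases compose exactly up to sample size $n=O(N^{2/3}\log^{1/3}N)$. Beyond that size, a polynomial-time attack on two PSO-secure mechanisms succeeds with probability at least $1-N^{-2}$.

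Two further thresholds follow. Releases from two shuffled datasets of size $n$ are guaranteed to compose exactly when the datasets share $O(\sqrt{n\log n})$ rows. A release from a sample of rate $\rho$ is guaranteed to resist an adversary who knows $k$ rows exactly when $k=O(\rho^{-2}\log N)$.

## 1 Introduction

The GDPR names singling out as a means of identifying a person in data. Cohen and Nissim [CN20] gave the term a mathematical meaning. An adversary sees the output of a mechanism run on i.i.d. rows. It tries to write down a predicate that matches exactly one row, although a predicate of that weight would almost never do so by chance. A mechanism is *PSO secure* if every such attempt fails, whatever the distribution of the rows.

The main weakness of this notion is that it does not compose. In the two-mechanism counterexample of [CN20], which builds on [NSSSU18], one mechanism publishes a key derived from the data and the other publishes a row encrypted under that key. The mechanisms agree on the key because they read the same rows in the same order.

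Many releases are not made this way. Two surveys of a population, or two studies of a registry, typically draw separate samples. This suggests a question:

> If each PSO-secure mechanism is run on its own random sample, is the combined release PSO secure?

Sampling alone does not prevent singling out, since a mechanism may publish a row of its sample. Nor does it keep the releases independent: two samples of size $n\gg\sqrt N$ from $N$ rows have many rows in common. The issue is how much common data two mechanisms can exploit when each must be secure for every i.i.d. distribution.

### 1.1 Sampling and composition in earlier work

Later work on singling out has strengthened the attacks on $k$-anonymity [Coh22] and sharpened the guarantees of differential privacy, including against an adversary who knows all other rows [KGK+25]. Composition has remained a recognized shortcoming of PSO security itself [CAF+24]. We know of no earlier composition theorem for arbitrary PSO-secure mechanisms on overlapping samples.

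Ganta, Kasiviswanathan and Smith [GKS08] attacked independent anonymized releases of overlapping populations. Their victims are people who appear in both releases. In our two-release attack with $n=o(N)$, the victim almost always appears in only one sample.

On the positive side, sampling amplifies differential privacy [BBG18]. It also turns certain forms of $k$-anonymization [LQS12] and crowd-blending privacy [GHLP12] into differential privacy. These results start from a guarantee for every input dataset, which PSO security does not provide. Blanc [Bla23] shows that subsampling controls overfitting by adaptive queries with short answers, whereas we place no bound on output length. Breutigam and Reischuk [BR26] compose a distributional privacy notion by dividing the data among the queries. Our samples are uncoordinated and may overlap.

### 1.2 Our contributions

#### 1.2.1 A threshold for composition

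**Theorem 3.2** (informal). Any $r$ PSO-secure mechanisms, chosen adaptively and run on independent samples of size $n$, are jointly PSO secure provided that $rn^3=O(N^2\log N)$ and $rn\le N^{1-\Omega(1)}$. If either condition fails, some PSO-secure mechanisms are jointly insecure.

| Regime | Composition is guaranteed exactly when |
|---|---|
| $r\ge 2$ constant | $n=O(N^{2/3}\log^{1/3}N)$ |
| $n=N^a$, $\;1/2<a\le 2/3$ | $r=O(N^{2-3a}\log N)$ |
| $n=N^a$, $\;0<a\le1/2$ | $r\le N^{1-a-\Omega(1)}$ |

Thus a notion that fails for two releases on common data survives polynomially many adaptive releases on samples.

#### 1.2.2 Where the threshold comes from

Consider one release, and give the adversary the $k\approx rn$ rows used by all the others. About $t=kn/N$ of these known rows fall in the remaining sample. Both directions of the theorem depend on
$$t^2/k=kn^2/N^2 .$$

For security, compare the sample with an i.i.d. sample from a mixture of the true distribution and the known rows. The main difference is that the i.i.d. sample repeats known rows about $t^2/k$ times. If this number is $O(\log N)$, then with inverse-polynomial probability there is no repetition, and security for the mixture transfers to the real sample. A hybrid argument then handles a target row that occurs in several samples.

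For the attack, we construct a PSO-secure mechanism in which each member of the sample carries one bit of a target row, while non-members carry noise. The known rows supply a signal of size $t$ against noise of size $\sqrt k$. This suffices to learn $\Omega(t^2/k)$ bits, and $\omega(\log N)$ bits single out.

### 1.3 Implications for anonymization

Data controllers who sample independently from one population can rule out predicate singling out without inspecting one another's mechanisms. Each certifies its own mechanism, and they need only limit the number and size of their samples. A small sampling rate is not enough, however: two releases at rate $N^{-1/4}$ can already fail.

These conclusions are asymptotic and concern i.i.d. data. They do not make PSO security a sufficient condition for anonymity.

## 2 Preliminaries

**Notation.** Rows lie in $X=\{0,1\}^d$. The complexity parameter is the sample size $n$, and $d$, $N$ and $r$ are functions of $n$. Throughout, $n\le N\le n^{O(1)}$, so a function is negligible in $n$ exactly when it is negligible in $N$.

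A predicate $p:X\to\{0,1\}$ has weight $\mathsf{weight}_D(p)=\Pr_{x\sim D}[p(x)=1]$. It *isolates* a row of a dataset if it matches that row and no other. We write $\mathsf{hit}_w(p,x)$ for the event that $\mathsf{weight}_D(p)\le w$ and $p(x)=1$. Mechanisms are randomized and non-interactive. Adversaries are unbounded and know $D$, so in upper bounds we may take them to be deterministic.

For a mechanism $M$ on $n$ rows, draw $\mathbf x\sim D^n$ and $p\gets A(M(\mathbf x))$. With suprema over all $D$ and $A$, define
$$\begin{aligned}
\mathsf{Succ}^{\le}_M(w)&=\sup\Pr[p\text{ isolates a row and }\mathsf{weight}_D(p)\le w],\\
\mathsf{Succ}^{\ge}_M(w)&=\sup\Pr[p\text{ isolates a row and }\mathsf{weight}_D(p)\ge w],\\
\mathsf{Hit}_M(w)&=\sup\Pr[\exists i:\mathsf{hit}_w(p,x_i)].
\end{aligned}$$
A *family* $\mathcal M$ specifies, for each $n$, a set of mechanisms on $X^n$. We extend these quantities to families by taking the supremum over the set.

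**Definition 2.1** (PSO security [CN20]). A mechanism or family is *PSO secure* if $\mathsf{Succ}^{\le}(w)$ is negligible for every negligible $w$, and $\mathsf{Succ}^{\ge}(w)$ is negligible for every $w=\omega(\log n/n)$.

The definition in [CN20] compares these probabilities with baselines. The baselines are negligible in both ranges, so the formulations agree. Any finite list of PSO-secure mechanisms is a PSO-secure family.

We use two elementary lemmas, proved in Appendix A.

**Lemma 2.2.** $\mathsf{Hit}_M(w)\le en\cdot\mathsf{Succ}^{\le}_M(w)+n^2w$. Hence, for a PSO-secure family, $\mathsf{Hit}_{\mathcal M}(w)$ is negligible whenever $w$ is.

**Lemma 2.3.** If $p$ is independent of some fixed set of $h\ge1$ rows of an i.i.d. dataset, then the probability that $p$ has weight at least $w$ and isolates a row is at most $(h+1)e^{-w(h-1)}$.

We also use Hoeffding's inequality [Hoe63]. A sum of $k$ independent variables, each in an interval of length $\beta$, falls at least $s$ below its mean with probability at most $\exp(-2s^2/(k\beta^2))$. The same bound holds for $k$ draws without replacement from a finite population.

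## 3 Composition under sampling

A *sample* is a uniformly random sequence $I$ of $n$ distinct indices in $[N]$. We write $\mathbf x_I$ for the corresponding sequence of rows.

**Definition 3.1** (Sampled composition). For a family $\mathcal M$, a distribution $D$ and an adversary, consider the following experiment.

1. Draw $\mathbf x\sim D^N$ and independent samples $I_1,\dots,I_r$. None of these is shown to the adversary.
2. For $j=1,\dots,r$, the adversary chooses $M_j\in\mathcal M$ based on $y_1,\dots,y_{j-1}$ and receives $y_j\gets M_j(\mathbf x_{I_j})$. Each run uses fresh coins.
3. The adversary outputs a predicate $p$.

The family *composes under sampling* if, uniformly over distributions and adversaries, the following events have negligible probability:

- $p$ isolates a row of $\mathbf x$ and has weight at most $w$, for any negligible $w$;
- $p$ isolates a row of $\mathbf x$ and has weight at least $w$, for any $w=\omega(\log N/N)$.

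**Theorem 3.2.** Let $r\ge2$. Every PSO-secure family composes under sampling if and only if

**(a)** $rn^3=O(N^2\log N)$, and

**(b)** $rn\le N^{1-\alpha}$ for some constant $\alpha>0$ and all large $n$.

Section 4 proves sufficiency and Section 5 proves necessity.

### 3.1 Remarks on the model

The secrecy of the samples, including their order, is used in the proof of sufficiency.

The theorem also holds if the high-weight requirement is dropped from both definitions. Our security proof uses only the low-weight hypothesis. Our counterexamples satisfy both requirements and are attacked with low-weight predicates.

The releases covered need not be differentially private in a useful sense. For example, an exact count on a sample is not $(\varepsilon,\delta)$-differentially private for any $\varepsilon$ and any $\delta<n/N$.

## 4 Small samples compose

### 4.1 Adversaries who know some rows

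PSO security gives the adversary no knowledge of the rows. After sampling, it nevertheless tolerates a considerable amount.

**Lemma 4.1.** Fix $B\subseteq[N]$ of size $k$, an index $u\notin B$, and arbitrary values for the rows in $B$. Draw the remaining rows i.i.d. from $D$, and let $I$ be an independent sample. For every mechanism $M$ and every adversary $A$, which may depend on the fixed rows, the predicate $p\gets A(M(\mathbf x_I))$ satisfies
$$\Pr[\mathsf{hit}_w(p,x_u)]\le(n+2)\,e^{36kn^2/N^2}\,\mathsf{Hit}_M(w)^{1/3}+(k+1)w.$$

*Proof.* Let $p'$ agree with $p$, except that it is zero on the values of the fixed rows. Let $F$ be the event that $\mathsf{weight}_D(p')\le w$ and $p'$ matches some row of $M$'s input.

If $u\notin I$, then $p$ is independent of $x_u$, so this case contributes at most $w$. The probability that $x_u$ equals one of the fixed values of $D$-mass at most $w$ is at most $kw$. Outside these two cases, $\mathsf{hit}_w(p,x_u)$ implies $F$. Therefore
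$$\Pr[\mathsf{hit}_w(p,x_u)]\le\Pr[F]+(k+1)w.$$
If $k=0$ then $\Pr[F]\le\mathsf{Hit}_M(w)$ and we are done. Otherwise let $T=|I\cap B|$. We use two claims.

**Claim 4.2.** For each possible value $t$ of $T$, $\;\Pr[F\mid T=t]\le(n+1)e^{t^2/k}\,\mathsf{Hit}_M(w)$.

**Claim 4.3.** For $\theta\ge36kn^2/N^2$, $\;\Pr[T^2/k>\theta]\le2^{-\theta}$.

*Proof of Claim 4.2.* Given $T=t$, the input to $M$ has the following distribution. A uniformly random set of $t$ positions holds the rows at $t$ distinct random indices of $B$, in random order. The other positions hold independent draws from $D$.

Define a distribution $D_t$ on rows. With probability $t/n$ it picks a uniform index in $B$ and returns that row, and otherwise it draws from $D$. Generate $n$ independent rows in this way. Let $E$ be the event that exactly $t$ draws use $B$ and that their indices are distinct. Conditioned on $E$, these rows have exactly the distribution of the previous paragraph.

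The mode of $\mathrm{Bin}(n,t/n)$ is $t$, so
$$\Pr[E]\ge\frac1{n+1}\prod_{i=0}^{t-1}\Bigl(1-\frac ik\Bigr)\ge\frac{e^{-t^2/k}}{n+1}.$$
For the last step, put $\sigma=t/k\le1$ and note that
$$-\sum_{i<t}\ln(1-i/k)\le-k\int_0^\sigma\ln(1-v)\,dv=k\bigl(\sigma+(1-\sigma)\ln(1-\sigma)\bigr)\le k\sigma^2.$$

Since $p'$ vanishes on the fixed rows, $\mathsf{weight}_{D_t}(p')\le\mathsf{weight}_D(p')$. So when $M$'s input is drawn from $D_t^n$, the event $F$ has probability at most $\mathsf{Hit}_M(w)$. Dividing by $\Pr[E]$ proves the claim. ∎

Claim 4.3 is a routine tail bound, proved in Appendix B. To finish, take any $\eta\in(0,1]$ with $\eta\ge\mathsf{Hit}_M(w)$, and set $\theta=36kn^2/N^2+\frac12\ln(1/\eta)$. The claims give
$$\Pr[F]\le(n+1)e^\theta\eta+2^{-\theta}\le(n+1)e^{36kn^2/N^2}\eta^{1/2}+\eta^{(\ln2)/2}\le(n+2)e^{36kn^2/N^2}\eta^{1/3}.$$
Let $\eta$ decrease to $\mathsf{Hit}_M(w)$. ∎

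### 4.2 From known rows to composition

If the target occurs in only one sample, Lemma 4.1 applies directly: an adversary who knows the other samples can compute the other releases. If the target occurs in several samples, we remove it from them one at a time. Each removal uses a thresholding step of the kind familiar from approximate max-information [DFH+15].

**Theorem 4.4.** Assume (a) and (b), and let $\mathcal M$ be PSO secure. For every negligible $w$, the probability in Definition 3.1 that $\mathsf{hit}_w(p,x_u)$ holds for some $u\in[N]$ is negligible. Moreover, $\mathcal M$ composes under sampling.

*Proof.* Define
$$\gamma(s)=\frac Nn\Bigl((n+2)\,e^{36rn^3/N^2}\,\mathsf{Hit}_{\mathcal M}(s)^{1/3}+rns\Bigr).$$
By (a), the exponential factor is polynomial in $N$. By Lemma 2.2, $\gamma(s)$ is therefore negligible whenever $s$ is.

Fix $u\in[N]$, and condition on the set of rounds whose samples contain $u$ being $\{j_1<\dots<j_g\}$. The samples remain independent under this conditioning. For $0\le i\le g$, let $G_i$ be the experiment in which each of the rounds $j_1,\dots,j_i$ uses a fresh draw from $D$ in place of $x_u$. Let $h_i$ be the probability of $\mathsf{hit}_w(p,x_u)$ in $G_i$. Then $G_0$ is the real experiment. In $G_g$ no round reads $x_u$, so $h_g\le w$.

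**Claim 4.5.** For $1\le i\le g$ and all $s>0$, $\;h_{i-1}\le h_i/s+\gamma(s)$.

*Proof of Claim 4.5.* Put $j=j_i$ and $B=\bigcup_{j'\ne j}I_{j'}\setminus\{u\}$, so that $|B|+1\le rn$. Define
$$W=\bigl((I_{j'})_{j'\ne j},\ \mathbf x_B,\ y_1,\dots,y_{j-1}\bigr),\qquad V=(W,y_j).$$
The rounds after $j$ read only rows in $B\cup\{u\}$. They can therefore be run from $V$ and a value $a$ for row $u$. Let $\phi(a,V)$ be the probability that this continuation ends with $\mathsf{hit}_w(p,a)$, and let $\bar\phi(V)=\mathbb E_{a\sim D}\,\phi(a,V)$.

Take expectations in $G_{i-1}$. Then $h_{i-1}=\mathbb E\,\phi(x_u,V)$. No round before $j$ reads $x_u$ in either $G_{i-1}$ or $G_i$. Hence in $G_i$ the variable $V$ has the same distribution as in $G_{i-1}$, but is independent of $x_u$. This gives $h_i=\mathbb E\,\bar\phi(V)$.

Define the predicate $q_V(a)=\mathbb I\bigl(\phi(a,V)>\bar\phi(V)/s\bigr)$. By Markov's inequality it has weight at most $s$. Since $\phi\le1$,
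$$\phi(x_u,V)\le\bar\phi(V)/s+q_V(x_u).$$

It remains to show that $\mathbb E\,q_V(x_u)\le\gamma(s)$. Condition on $W$. This fixes $M_j$, $B$ and $\mathbf x_B$, and makes $q_V$ a function of $y_j$. The rows outside $B$ are still i.i.d. from $D$. Independently of them, $I_j$ is a sample conditioned on containing $u$, an event of probability $n/N$. Lemma 4.1, multiplied by $N/n$, gives the bound. ∎

We may assume $w>0$. Set $w_0=w$ and $w_{i+1}=\sqrt{w_i}+\gamma(\sqrt{w_i})$. For each constant $i$, the function $w_i$ is negligible and does not depend on $D$ or the adversary. Applying Claim 4.5 with $s=\sqrt{w_i}$ shows by induction that $h_{g-i}\le w_i$. In particular $h_0\le w_g$.

For any constant $K$, condition (b) shows that $u$ lies in more than $K$ samples with probability at most $(rn/N)^{K+1}\le N^{-\alpha(K+1)}$. A union bound over $u$ gives
$$\Pr[\exists u:\mathsf{hit}_w(p,x_u)]\le N\max_{g\le K}w_g+N^{1-\alpha(K+1)}.$$
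Since $K$ is arbitrary, this probability is negligible.

For high-weight predicates, condition on the samples. For large $n$, at least $N-rn\ge N/2$ rows are never read, and Lemma 2.3 gives a negligible bound when $w=\omega(\log N/N)$. ∎

## 5 Failure to compose on larger samples

### 5.1 Two PSO-secure mechanisms

Let $\ell=\lfloor n/2\rfloor$. As in the counterexample of [CN20], our mechanisms never read rows $\ell+1,\dots,n-1$. By Lemma 2.3 they satisfy the high-weight requirement, so only low weights need attention.

#### 5.1.1 Projection Mechanism

For a function $f:X\to R$, let $M_f(\mathbf x)=(f(x_1),\dots,f(x_\ell))$.

**Proposition 5.1.** $\mathsf{Hit}_{M_f}(w)\le n|R|w$. Hence any family of such mechanisms with a common polynomial bound on $|R|$ is PSO secure.

*Proof.* Fix all rows except $x_i$. The output then takes at most $|R|$ values, so the adversary has at most $|R|$ possible predicates. Those of weight at most $w$ together match $x_i$ with probability at most $|R|w$. Sum over $i$. ∎

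#### 5.1.2 Masking Mechanism

Let $m\le N$ and $L\in[N^4,2N^4)$ be powers of two. A row is a pair $(a,b)$, consisting of a *tag* $a\in\mathcal T=[m]\times[L]$ and a *payload* $b\in\{0,1\}^m$. Write $c(a)\in[m]$ for the first component of a tag.

> **Mechanism $M_{\mathsf{mask}}$**
>
> **input:** $(a_1,b_1),\dots,(a_n,b_n)$
>
> 1. If $a_1,\dots,a_\ell$ are not distinct, return $\bot$.
> 2. For $a\in\{a_1,\dots,a_\ell\}$, set $Z[a]=b_n[c(a)]$.
> 3. For every other $a\in\mathcal T$, let $Z[a]$ be an independent uniform bit.
> 4. Return the table $Z\in\{0,1\}^{\mathcal T}$.

The table is a repetition encoding of $b_n$, masked by a pad that is zero on the sampled tags and random elsewhere. Masking a codeword in this way is the idea of fuzzy commitment [JW99].

Here the pad must hide the payload under *every* distribution of the tags, with no assumption on their entropy. The next lemma shows that the test for repeated tags is enough.

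**Lemma 5.2.** Let $S$ and $S'$ be independent sequences of $\ell$ i.i.d. draws from any distribution on $\mathcal T$. Let $E$ be the event that neither sequence contains a repetition. Then
$$\mathbb E\bigl[\mathbb I(E)\,2^{|S\cap S'|}\bigr]\le2\ell+1.$$

*Proof.* Condition on the multiset of all $2\ell$ draws. Its division into $S$ and $S'$ is a uniformly random split into halves. If some tag occurs three times, $E$ is impossible. Otherwise suppose that exactly $j$ tags occur twice. Then $E$ holds exactly when all $j$ pairs are separated, and in that case $|S\cap S'|=j$. The conditional expectation is
$$2^j\cdot\frac{2^j\binom{2\ell-2j}{\ell-j}}{\binom{2\ell}{\ell}}\le\frac{4^\ell}{\binom{2\ell}{\ell}}\le2\ell+1.\qquad∎$$

**Theorem 5.3.** $\mathsf{Hit}_{M_{\mathsf{mask}}}(w)\le n\bigl(w+\sqrt{2nw}\bigr)$. Hence $M_{\mathsf{mask}}$ is PSO secure.

*Proof.* Fix $D$, an adversary $A$ and a row $i$. The predicate $A(\bot)$ is fixed, so the output $\bot$ contributes at most $w$ to $\Pr[\mathsf{hit}_w(p,x_i)]$.

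Condition on $x_i$ and $x_n$. For a sequence $S$ of $\ell$ distinct tags, the density of the table relative to a uniform table $z$ is
$$\psi_S(z)=\prod_{a\in S}2\cdot\mathbb I\bigl(z[a]=b_n[c(a)]\bigr).$$
Set $\psi_S=0$ if $S$ contains a repetition. Let $\psi=\mathbb E_S\,\psi_S$, where $S=(a_1,\dots,a_\ell)$ has its conditional distribution. Then $\psi$ is the density of the part of the output distribution other than $\bot$.

If neither $S$ nor $S'$ contains a repetition, then $\mathbb E_z[\psi_S(z)\psi_{S'}(z)]=2^{|S\cap S'|}$. So, for two conditionally independent copies $S,S'$,
$$\mathbb E_z[\psi(z)^2]=\mathbb E\bigl[\mathbb I(E)\,2^{|S\cap S'|}\bigr].$$
If $i>\ell$, Lemma 5.2 bounds this by $2\ell+1$. If $i\le\ell$, the shared tag $a_i$ contributes a factor of $2$, and the lemma applied to the other $\ell-1$ tags gives the bound $2(2\ell-1)$. Both bounds are at most $2n$.

Now average over $x_i$ and $x_n$. A uniform table is independent of $x_i$, so $\Pr_{x_i,z}[\mathsf{hit}_w(A(z),x_i)]\le w$. By Cauchy–Schwarz, the outputs other than $\bot$ contribute
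$$\mathbb E_{x_i,x_n,z}\bigl[\psi(z)\cdot\mathbb I(\mathsf{hit}_w(A(z),x_i))\bigr]\le\sqrt{2nw}.$$
Sum over $i$. ∎

### 5.2 Failure when the samples overlap too much

Knowing the distribution does not help an adversary remove the mask. Knowing the tags of enough rows does, even without knowing which of those rows were sampled.

**Lemma 5.4.** Let $D$ be uniform on $\mathcal T\times\{0,1\}^m$, let $\mathbf x\sim D^N$, and let $I$ be a sample with last index $u$. Fix $B\subseteq[N]$ of size $k$, where $k\ell^2/N^2\ge256m$.

There is a polynomial-time adversary that receives $M_{\mathsf{mask}}(\mathbf x_I)$ and the set of tags of the rows in $B$, and outputs a predicate of weight at most $e^{-m/8}$. The predicate isolates $x_u$ in $\mathbf x$ except with probability at most
$$\frac1{2N^2}+(N+1)e^{-m/8}.$$

*Proof.* For each $c\in[m]$, the adversary lets $\hat b[c]$ be the majority of $Z[a]$ over the known tags with $c(a)=c$. It uses $0$ on a tie, or if the output is $\bot$. Its predicate accepts a row when the payload is within Hamming distance $m/4$ of $\hat b$. By Hoeffding's inequality, this predicate has weight at most $e^{-m/8}$.

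Write $x_i=(a_i,b_i)$ and $c_i=c(a_i)$ for $i\in[N]$, and let $C$ be the set of the first $\ell$ indices of $I$. Consider an ideal experiment in which each $i\in B$ casts a vote on coordinate $c_i$. The vote is $b_u[c_i]$ if $i\in C$, and is an independent uniform bit otherwise.

The real and ideal experiments can be coupled to agree whenever all $N$ tags are distinct. This fails with probability at most $\binom N2/|\mathcal T|\le1/(2N^2)$. We now work in the ideal experiment.

The overlap $t=|B\cap C|$ has mean $k\ell/N$. By Hoeffding's inequality without replacement,
$$\Pr[t<k\ell/(2N)]\le e^{-k\ell^2/(2N^2)}\le e^{-m}.$$
Condition on the payloads and on a sample $I$ with $t\ge k\ell/(2N)$. Let $\xi_i=1$ if the vote of $i$ equals $b_u[c_i]$, and $\xi_i=-1$ otherwise. For $\Delta\subseteq[m]$ with $|\Delta|>m/4$, put
$$Y_\Delta=\sum_{i\in B}\xi_i\cdot\mathbb I(c_i\in\Delta).$$
The $k$ terms are independent and lie in $[-1,1]$, and $\mathbb E\,Y_\Delta=t|\Delta|/m\ge t/4$. Hence
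$$\Pr[Y_\Delta\le0]\le e^{-t^2/(32k)}\le e^{-k\ell^2/(128N^2)}\le e^{-2m}.$$
If the majority is wrong on every coordinate of $\Delta$, then $Y_\Delta\le0$. By a union bound over $\Delta$, the predicate matches $x_u$ except with probability $2^me^{-2m}\le e^{-m}$.

The other $N-1$ payloads are independent of $\hat b$. The predicate matches one of them with probability at most $(N-1)e^{-m/8}$. Adding the failure probabilities proves the lemma. ∎

Let $M_{\mathsf{tag}}$ be the Projection Mechanism for $f(a,b)=a$. It is PSO secure because $|\mathcal T|\le2N^5$.

**Theorem 5.5.** Suppose that $r\ge2$, $(r-1)n\le N$ and $\tau:=rn^3/N^2=\omega(\log N)$. For a suitable $m$, there is a non-adaptive polynomial-time adversary against the sampled composition of $\{M_{\mathsf{tag}},M_{\mathsf{mask}}\}$ on uniform data. For large $n$, it isolates a row with probability at least $1-N^{-2}$, using a predicate of weight $e^{-\Omega(\tau)}$.

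*Proof.* Let $k_0=(r-1)\ell/4$, and let $m$ be the largest power of two with $256m\le k_0\ell^2/N^2$. Then $m\le N$ and $m=\Theta(\tau)=\omega(\log N)$.

The adversary requests $M_{\mathsf{tag}}$ in the first $r-1$ rounds and $M_{\mathsf{mask}}$ in the last. It learns the tags of the set $B$ of indices read in the first $r-1$ rounds. This set is independent of $\mathbf x$ and $I_r$.

Those rounds make $(r-1)\ell\le N/2$ reads. Each read is therefore of a new index with conditional probability at least $1/2$. Thus $|B|$ stochastically dominates $\mathrm{Bin}((r-1)\ell,1/2)$, and $|B|\ge k_0$ except with probability at most $e^{-\ell/8}$.

Condition on such a set $B$ and apply Lemma 5.4. The total failure probability is $1/(2N^2)$ plus a negligible function. ∎

The attack uses only which tags occur. So $M_{\mathsf{tag}}$ could be replaced by an exact frequency table of the tags it reads.

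### 5.3 Failure when a row is sampled too often

**Proposition 5.6.** Suppose that $n\le N^{3/4}$ and $N^{1-o(1)}\le rn\le N$. Then some PSO-secure family does not compose under sampling.

*Proof.* Let a row be uniformly random, consisting of a tag of $\lceil4\log_2N\rceil$ bits and $r$ blocks of $\lceil\log_2N\rceil$ bits each. Let $f_j$ return the tag and block $j$. The family $\{M_{f_1},\dots,M_{f_r}\}$ is PSO secure by Proposition 5.1. The adversary requests $M_{f_j}$ in round $j$.

Put $\lambda=r\ell/N$, so that $N^{-o(1)}\le\lambda\le1/2$. Since $r\to\infty$, we can choose integers $g\to\infty$ so slowly that $g\le r$ and $(\lambda/g)^g\ge N^{-1/2}$. The first row of $\mathbf x$ is read in exactly $g$ rounds with probability
$$\binom rg\Bigl(\frac\ell N\Bigr)^g\Bigl(1-\frac\ell N\Bigr)^{r-g}\ge\Bigl(\frac\lambda g\Bigr)^g(1-\lambda)\ge\frac1{2\sqrt N}.$$
The adversary looks for a tag that occurs in at least $g$ releases. It outputs the predicate fixing that tag and $g$ of the blocks released with it. This predicate has weight at most $N^{-g}$, which is negligible, and it isolates a row whenever all tags are distinct. The attack succeeds with probability at least $1/(2\sqrt N)-N^{-2}$. ∎

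### 5.4 Proof of Theorem 3.2

Sufficiency is Theorem 4.4. For necessity, it is enough to attack along an infinite sequence of values of $n$. For the remaining values, let the family consist of a constant mechanism. An adversary may also ignore some of its rounds.

If (b) holds and (a) fails, then $rn^3/N^2=\omega(\log N)$ along a subsequence, and Theorem 5.5 applies.

If (b) fails, then $rn\ge N^{1-o(1)}$ along a subsequence. If $n>N^{3/4}$ infinitely often on it, apply Theorem 5.5 with two rounds. Otherwise apply Proposition 5.6 with $\min\{r,\lfloor N/n\rfloor\}$ rounds. ∎

## 6 How much overlap and side knowledge does PSO security tolerate?

In this section, *singling out* means isolating a row with non-negligible probability, using a predicate of negligible weight.

First consider two controllers, each holding $n$ rows, with exactly $t$ individuals in common. The $2n-t$ individuals are drawn i.i.d. from $D$. Each controller independently shuffles its rows and then runs a mechanism.

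**Corollary 6.1.** Let $1\le t\le n$. Every pair of PSO-secure mechanisms prevents singling out in the union of the two datasets if and only if $t=O(\sqrt{n\log n})$.

*Proof.* Let $N=\lfloor(n+1)^2/t\rfloor-2$. Then $n\le N\le(n+1)^2$ and $n^3/N^2=\Theta(t^2/n)$.

For two independent samples from $[N]$, the overlap $|I_1\cap I_2|$ is hypergeometric with mode $\lfloor(n+1)^2/(N+2)\rfloor$. This mode equals $t$. Indeed, $N$ is the largest integer for which the ratio is at least $t$, and the ratio drops by less than $1$ when $N$ increases by one. Hence $\Pr[|I_1\cap I_2|=t]\ge1/(n+1)$. Conditioned on this event, the two samples are distributed as the two shuffled datasets.

If $t=O(\sqrt{n\log n})$, then (a) and (b) hold with $r=2$. The probability of a hit in Theorem 4.4 remains negligible after conditioning.

Otherwise Theorem 5.5 applies along a subsequence. Its attack isolates a row of the second sample, and after conditioning it fails with probability at most $(n+1)/N^2=o(1)$. ∎

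Next consider an adversary who is given the rows $x_1,\dots,x_k$ of $\mathbf x\sim D^N$, together with one release $M(\mathbf x_I)$.

**Corollary 6.2.** Let $0\le k<N$. Every PSO-secure mechanism prevents this adversary from singling out one of the remaining rows if and only if $k=O\bigl((N/n)^2\log N\bigr)$.

*Proof.* Sufficiency follows from Lemmas 2.2 and 4.1 and a union bound over the target.

Otherwise $k\ell^2/N^2=\omega(\log N)$ along a subsequence. Use $M_{\mathsf{mask}}$, with $m$ the largest power of two satisfying $256m\le k\ell^2/N^2$. Lemma 5.4 isolates the last sampled row with probability at least $1-N^{-2}$. That row is outside the known set with probability $1-k/N\ge1/N$. The attack therefore succeeds with probability at least $1/N-N^{-2}$. ∎

For $n=N$, this says that shuffling alone guarantees protection against $O(\log N)$ known rows, and no more. For $k=N-1$, it says that sampling guarantees protection against an adversary who knows every other row exactly when $n=O(\sqrt{N\log N})$.

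## References

[BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS 2018.

[Bla23] G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.

[BR26] D. Breutigam, R. Reischuk. Parallel composition for statistical privacy. arXiv:2602.09627, 2026.

[CAF+24] A. Cohen, M. Altman, F. Falzon, E. A. Markatou, K. Nissim. Properties of effective information anonymity regulations. arXiv:2408.14740, 2024.

[CN20] A. Cohen, K. Nissim. Towards formalizing the GDPR's notion of singling out. PNAS 117(15), 2020. We follow the definitions in arXiv:1904.06009.

[Coh22] A. Cohen. Attacks on deidentification's defenses. USENIX Security 2022.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.

[GHLP12] J. Gehrke, M. Hay, E. Lui, R. Pass. Crowd-blending privacy. CRYPTO 2012.

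[GKS08] S. R. Ganta, S. P. Kasiviswanathan, A. Smith. Composition attacks and auxiliary information in data privacy. KDD 2008.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58(301), 1963.

[JW99] A. Juels, M. Wattenberg. A fuzzy commitment scheme. CCS 1999.

[KGK+25] B. Kulynych, J. F. Gomez, G. Kaissis, J. Hayes, B. Balle, F. P. Calmon, J. L. Raisaro. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. NeurIPS 2025.

[LQS12] N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy: Or, $k$-anonymization meets differential privacy. ASIACCS 2012.

[NSSSU18] K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. NeurIPS 2018.

## A Omitted proofs from Section 2

*Proof of Lemma 2.2.* The probability that two rows share a value of mass at most $w$ is at most
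$$\binom n2\sum_{v:\,D(v)\le w}D(v)^2\le n^2w.$$
Outside this event, $\mathsf{hit}_w(p,x_i)$ implies that the value $x_i$ occurs only once.

Given $p$, form a new predicate by keeping each value that $p$ accepts independently with probability $1/n$. This does not increase the weight. If $p$ matches a row whose value occurs once, the new predicate isolates that row with probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Hence $\mathsf{Succ}^{\le}_M(w)\ge(\mathsf{Hit}_M(w)-n^2w)/(en)$. ∎

*Proof of Lemma 2.3.* Condition on a predicate of weight $v\ge w$. To isolate a row, it must match at most one of the $h$ independent rows. This has probability
$$(1-v)^h+hv(1-v)^{h-1}\le(h+1)e^{-w(h-1)}.\qquad∎$$

## B Omitted proofs from Section 4

*Proof of Claim 4.3.* Let $s$ be the least positive integer with $s^2>\theta k$. We must bound $\Pr[T\ge s]$, which is zero if $s>k$.

Otherwise $s\ge s^2/k>\theta$, and also $s>\sqrt{\theta k}\ge6kn/N$. Any $s$ given indices all lie in $I$ with probability at most $(n/N)^s$. Therefore
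$$\Pr[T\ge s]\le\binom ks\Bigl(\frac nN\Bigr)^s\le\Bigl(\frac{ekn}{sN}\Bigr)^s\le\Bigl(\frac e6\Bigr)^s\le2^{-\theta}.\qquad∎$$
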